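\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mr}{\operatorname{minrank}}
\newcommand{\rk}{\operatorname{rank}}

\title{A Field-Independent Gap Reduction from 3-SAT to the Minrank of Graphs with $N^{1/2+\varepsilon}$ Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minrank of a side-information graph is the length of its shortest scalar linear index code. For $K$ messages and a fixed finite field, exhaustive search finds it in time $2^{O(K^2)}$. In this paper, we show that a graph on $K$ vertices can express almost $K^2$ Boolean constraints, in a way that survives a small relative error in the minrank. For every $\varepsilon>0$, we give a constant $\delta>0$ and a deterministic polynomial time construction which converts a 3-CNF formula with $N$ clauses into an undirected graph with $O(N^{1/2+\varepsilon})$ vertices and an integer $r$. If the formula is satisfiable, the minrank is $r$ over every field. Otherwise, it exceeds $(1+\delta)r$ over every field. Hence, unless 3-SAT can be solved in time $2^{O(N^{1-c})}$ for some $c>0$, for every $\varepsilon>0$ there is a $\delta>0$ such that minrank cannot be approximated within a factor $1+\delta$ in time $2^{O(K^{2-\varepsilon})}$. Under the same assumption, this time does not suffice to recognize minrank-critical edges in directed graphs, and the quadratic exponent in a recent treewidth algorithm cannot be replaced by a smaller power. We also show that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial time method reduces every minrank problem to one with $O(K^{2-\varepsilon})$ edges.
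\end{abstract}

\section{Introduction}
\label{sec1}
\IEEEPARstart{I}{n} an index coding problem \cite{BK}, a transmitter holds $K$ messages and broadcasts to receivers, each of which knows some messages and wants some others. The aim is to satisfy all the receivers with few transmissions. The general problem is called groupcast. It is called single unicast if there are $K$ receivers and the $i$th receiver wants only the $i$th message.

A single unicast problem is described by its side-information graph $G$, which has an edge from $i$ to $j$ when receiver $i$ knows message $j$. An undirected edge stands for two opposite directed edges. A matrix $M$ over a field $\F$ \emph{fits} $G$ if $M_{ii}=1$ for all $i$, and $M_{ij}=0$ whenever $i\neq j$ and $(i,j)$ is not an edge. The quantity
\[
\mr_\F(G)=\min\{\rk M : M \text{ fits } G\}
\]
was introduced by Haemers \cite{Hae}. Bar-Yossef \textit{et al.} \cite{BBJK} showed that it is the optimal length of a scalar linear index code.

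The minrank over $\F_q$ can be found by trying all the $q^{|E(G)|}$ fitting matrices. Whether it is at most $r$ can also be decided by trying all the $q^{Kr}$ encoding matrices. Both counts can be as large as $2^{\Theta(K^2)}$, whereas an optimal clique cover can be found in time $2^{O(K)}$. Vaddi and Rajan \cite{VR} proposed to shorten the search by deleting edges that do not affect the minrank, and introduced the following notion.

\begin{definition}[\cite{VR}]
A directed edge of $G$ is \emph{minrank-critical} over $\F$ if deleting it increases $\mr_\F(G)$.
\end{definition}

They gave sufficient conditions for an edge to be non-critical, and heuristics that shrink the graph and produce codes over every field. They closed by asking for more efficient algorithms for minrank. This paper determines how far such methods can lower the exponent $K^2$ in the worst case, under assumptions on the hardness of 3-SAT.

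Peeters \cite{Pee} proved that deciding whether the minrank is at most three is NP-hard. Chawin and Haviv \cite{CH} proved that, over a finite field, it is NP-hard to approximate the minrank within any constant factor. These results concern constant thresholds $r$, for which search over a fixed finite field takes time $2^{O(K)}$. So they cannot account for an exponent larger than $K$.

Perles and Weinstein \cite{PW} recently computed the minrank in time $q^{(w+1)^2}K^{O(1)}$, given a tree decomposition of width $w$ of $G$ or of its complement. They also reduced satisfiability with $N$ variables to exact matrix completion with support width $O(\sqrt N)$. That reduction uses general prescribed entries, and they point out that it gives no matching lower bound for graph minrank. For a different graph problem, list edge coloring, Kowalik and Soca\l a \cite{KS} showed that an exact algorithm with exponent $o(K^2)$ would refute the Exponential Time Hypothesis (ETH) \cite{IPZ}.

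We use only the following statement, which is implied by ETH.

\smallskip
\noindent\textbf{Hypothesis H.} There is no $c>0$ such that 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-c})}$.
\smallskip

\noindent A claimed refutation of ETH is mentioned in \cite{PW}. We have not examined that claim or its bearing on Hypothesis H. Our reduction is unconditional, and its consequences are stated as explicit implications.

\subsection{Contributions}
The results of this paper are the following.
\begin{itemize}
\item For every $\varepsilon>0$, we convert a 3-CNF formula with $N$ clauses into an undirected graph with $O(N^{1/2+\varepsilon})$ vertices. Its minrank is a known integer $r$ if the formula is satisfiable and exceeds $(1+\delta)r$ otherwise, where $\delta>0$ depends only on $\varepsilon$. The same graph works for all fields (Theorem \ref{main}).
\item Under Hypothesis H, for every $\varepsilon>0$ there is a $\delta>0$ such that time $2^{O(K^{2-\varepsilon})}$ does not suffice to approximate minrank within $1+\delta$. The exponent $Kr$ is optimal in the same sense for lengths $r\le K^\rho$, for each fixed $0<\rho\le1$ (Corollary \ref{cor1}). This gives a nearly matching conditional lower bound for the algorithms of \cite{PW}.
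\item Under Hypothesis H, minrank-critical edges of directed graphs cannot be recognized in time $2^{O(K^{2-\varepsilon})}$ (Corollary \ref{cor2}). Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, minrank problems cannot be compressed to $O(K^{2-\varepsilon})$ bits in polynomial time (Corollary \ref{cor3}).
\end{itemize}
Since single unicast problems are groupcast problems, the lower bounds apply to scalar linear groupcast index coding as well.

The main difficulty is the gap. With so few vertices, the constraints have to be stored in individual matrix entries, and an error of rank one can change every entry of a matrix. We store them at positions indexed by a paraboloid, surrounded by forced zeros. There, an error of small rank can change only a small fraction of the stored values (Lemma \ref{symbol}).

Several ingredients come from earlier work. The use of a quadratic function to isolate scalar products inside a matrix product is the idea of Strassen's degeneration \cite{Str}, and is related to the constructions of Behrend \cite{Beh} and of Ruzsa and Szemer\'edi \cite{RS}. Expressing arithmetic by incidences is due to von Staudt; see \cite{KPY} for matrix versions. Lemma \ref{gadget} is in the spirit of the Kochen--Specker theorem for integer matrices \cite{BMR}. Routing the constraints of a probabilistically checkable proof through a fixed network appears in \cite{PS,DM}.

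Section \ref{sec2} converts matrix equations into a graph. Section \ref{sec3} packs many scalar equations into a few matrix equations. Section \ref{sec4} starts from 3-SAT and proves the main theorem and its consequences. Section \ref{sec5} concludes the paper, and the Appendix proves Lemma \ref{gadget}. Throughout, $[m]=\{0,\dots,m-1\}$, $e_i$ is a standard basis column, $E_{ij}=e_ie_j^\T$, and $\I$ is an identity matrix.

\section{Side-information graphs for matrix equations}
\label{sec2}
In this section, we construct a graph whose minrank measures how far a system of matrix equations is from being solvable. All the constants in this section are absolute.

Two distinct non-adjacent vertices of an undirected graph are said to \emph{conflict}. We describe a graph by listing its conflicts. A \emph{representation} of length $r$ gives every vertex $g$ a row $u_g$ and a column $v_g$ of length $r$, such that $u_gv_g=1$, and $u_gv_h=u_hv_g=0$ whenever $g$ and $h$ conflict. The matrix $(u_gv_h)$ then fits the graph. So an integer representation of length $r$ shows that the minrank is at most $r$ over every field.

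\begin{definition}
Let $\X$ be a set with $k\ge2$ elements. A \emph{pattern} is a subset of $\X\times\X$. A \emph{matrix system} of order $k$ and size $c$ has at most $c$ unknown $\X\times\X$ matrices, each with a pattern, and at most $c$ equations $T=0$. Each $T$ is a signed sum of at most four terms, and each term is $\I$ or a product of at most three unknowns. A \emph{$\Delta$-solution} assigns to every unknown a matrix that vanishes outside its pattern, so that every $T$ has rank at most $\Delta$. A \emph{solution} is a $0$-solution.
\end{definition}

A conflict constrains rows and columns at the same time. The next lemma allows us to constrain only one of the two. A \emph{projector} is a matrix $vu$, where $v$ is a column, $u$ is a row and $uv=1$. It is an \emph{integer projector} if $u$ and $v$ are integral. Projectors $p$ and $q$ are \emph{orthogonal} if $pq=qp=0$. For $i\ne j$, define the projectors
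\[
a_{ij}=e_i(e_i-e_j)^\T,\qquad b_{ij}=(e_i+e_j)e_i^\T .
\]

\begin{lemma}
\label{gadget}
There is a finite set $\mathcal P$ of $8\times8$ integer projectors, containing all $E_{ii}$, $a_{ij}$ and $b_{ij}$, with the following property. Let $\Phi$ map $\mathcal P$ to $8\times8$ projectors over any field, preserve orthogonality, and fix every $E_{ii}$. Then either
\begin{equation}
\label{orient}
\Phi(a_{ij})=E_{ii}+\alpha_{ij}E_{ij},\quad \Phi(b_{ij})=E_{ii}+\beta_{ij}E_{ji}
\end{equation}
for all $i\ne j$, with $\alpha_{ij},\beta_{ij}\neq0$, or this holds for the map $p\mapsto\Phi(p)^\T$.
\end{lemma}

The proof is in the Appendix. We call $\Phi$ \emph{positive} in the first case and \emph{negative} in the second.

\smallskip
\noindent\textbf{Construction I}

\noindent\textit{Step 1:} Put $Z_0=\I$, and add an unknown with empty pattern to serve as $0$. Introduce $O(1)$ unrestricted unknowns per equation for partial products and partial sums, so that every equation takes the form $Z_aZ_b+Z_e=Z_f$. Solutions extend to the new system, and a $\Delta$-solution of the new system is an $O(\Delta)$-solution of the old one.

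\noindent\textit{Step 2:} Take a simple graph $\Gamma$ on $\X$ with bounded degree, in which every set $S$ of at most $k/2$ vertices is left by $\Omega(|S|)$ edges. Such expanders can be constructed in polynomial time for every $k$ (see \cite[Sec.~2]{Din}). Index $4k$ coordinates by $\{1,2,3,4\}\times\X$. For every edge $\{x,x'\}$ of $\Gamma$, place a copy of $\mathcal P$ on the eight coordinates $\{1,2,3,4\}\times\{x,x'\}$. The resulting $4k\times4k$ integer projectors are vertices of $G$, with equal projectors identified. Two of them conflict if they are orthogonal.

The diagonal projectors $E_{ii}$ give $4k$ \emph{frame} vertices, which we name by their coordinates $(j,y)$. We write $a_{ij}(y)$ and $b_{ij}(y)$ for the vertices $a$ and $b$ on the coordinates $(i,y),(j,y)$.

\noindent\textit{Step 3:} All other vertices come in \emph{blocks}. A block has $k$ mutually conflicting vertices indexed by $\X$, three patterns $\Pi_1,\Pi_2,\Pi_3$, and a \emph{pivot} $i\in\{1,2,3\}$ for which $\Pi_i$ is the diagonal. There are two kinds.
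\begin{itemize}
\item In a \emph{column block}, vertex $x$ conflicts with the frame vertex $(j,y)$ unless $j\le3$ and $(y,x)\in\Pi_j$. It also conflicts with $b_{4j}(y)$ for all $y$ and all $j\in\{1,2,3\}\setminus\{i\}$.
\item In a \emph{row block}, vertex $x$ conflicts with the frame vertex $(j,y)$ unless $j\le3$ and $(x,y)\in\Pi_j$. It also conflicts with $a_{4j}(y)$ for all $y$ and all $j\in\{1,2,3\}\setminus\{i\}$.
\end{itemize}
A column block is meant to hold a $3k\times k$ matrix, and a row block a $k\times 3k$ matrix, whose three components obey the three patterns. We use four types:
\begin{align*}
&\text{points}&&\mathsf P(X,Y)=(\I;X;Y),&&\text{pivot }1,\\
&\text{directions}&&\mathsf D(A)=(0;\I;A),&&\text{pivot }2,\\
&\text{lines}&&\mathsf L(A,B)=(-B,-A,\I),&&\text{pivot }3,\\
&\text{verticals}&&\mathsf V(C)=(-C,\I,0),&&\text{pivot }2.
\end{align*}
The first two are column blocks and the last two are row blocks. A component written as $0$ has the empty pattern. A component written as a letter is unrestricted unless we say otherwise. To make a row block and a column block \emph{incident}, we put a conflict between every vertex of one and every vertex of the other. We do this only for the three combinations in
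\begin{equation}
\label{incid}
\begin{aligned}
\mathsf L(A,B)\,\mathsf P(X,Y)&=Y-AX-B,\\
\mathsf V(C)\,\mathsf P(X,Y)&=X-C,\\
\mathsf L(A,B)\,\mathsf D(A')&=A'-A,
\end{aligned}
\end{equation}
so incident blocks have different pivots. We tie the first coordinates of two points by making both incident with a new vertical. We tie their second coordinates by a new line $\mathsf L(0,B)$, and the slopes of two lines by a new direction.

\noindent\textit{Step 4:} Add a point $P_0$ whose patterns are all diagonal. Let its vertices conflict with $a_{21}(y)$ and $a_{31}(y)$ for all $y$. Add a line $L_0$ of the form $\mathsf L(A,0)$ incident with $P_0$. For every unknown $Z_a$, add a point $P_a$ incident with $L_0$, whose first coordinate $X$ has the pattern of $Z_a$.

\noindent\textit{Step 5:} For every equation $Z_aZ_b+Z_e=Z_f$, add three points $Q_1,Q_2,Q_3$. Tie their second coordinates to those of $P_a,P_e,P_f$ respectively. Tie the first coordinates of $Q_1,Q_3$ to those of $P_0,P_b$, and give the first coordinate of $Q_2$ the empty pattern. Add a line $\mathsf L(A,0)$ incident with $Q_1$ and a line $\mathsf L(A',B)$ incident with $Q_2$ and $Q_3$. Tie the slopes of these two lines.

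\begin{theorem}
\label{thm1}
Construction I converts a matrix system of order $k$ and size $c$, in polynomial time, into an undirected graph $G$ with $O(ck)$ vertices and an independent set of size $4k$.
\begin{enumerate}
\item[(a)] If the system has an integer solution, then $G$ has an integer representation of length $4k$.
\item[(b)] If $\mr_\F(G)=4k+\Delta$, then the system has a $C\Delta$-solution over $\F$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 2 has $O(k)$ vertices and there are $O(c)$ blocks. The frame is an independent set.

(a) Represent each vertex $vu$ of Step 2 by $u$ and $v$. Let $P_a$ hold $\mathsf P(Z_a,Z_a)$ and let $L_0$ hold $\mathsf L(\I,0)$. In Step 5, use the points $\mathsf P(\I,Z_a)$, $\mathsf P(0,Z_e)$, $\mathsf P(Z_b,Z_f)$ and the lines $\mathsf L(Z_a,0)$, $\mathsf L(Z_a,Z_e)$. Each tie holds the common value that it ties. By \eqref{incid}, the product of any two incident blocks is zero.

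In a column block with pivot $i$, give vertex $x$ the $x$th column of the matrix held, padded with zeros, and the row $e_{(i,x)}^\T$. In a row block, give it the $x$th row, padded with zeros, and the column $e_{(i,x)}$. The conflicts inside a block are respected because the pivot component is $\I$, and those with the frame because the patterns are obeyed. Those with $a_{4j}(y)$ and $b_{4j}(y)$ are respected because $j\neq i$ and the fourth component is zero. For incident blocks, one product vanishes by \eqref{incid} and the other because the pivots differ. Finally, $P_0$ holds $(\I;\I;\I)$ and has pivot $1$, so it respects its conflicts with $a_{21}(y)$ and $a_{31}(y)$.

(b) Let $M$ fit $G$ and have rank $4k+\Delta$. Let $u_g$ be row $g$ of $M$ restricted to the frame, and let $v_g$ be column $g$ restricted to the frame. The frame submatrix is the identity. Taking its Schur complement gives
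\begin{equation}
\label{schur}
M_{gh}=u_gv_h+J_{gh},\qquad \rk J=\Delta .
\end{equation}
We write $A\approx B$ for $\rk(A-B)=O(\Delta)$. This relation is preserved by a bounded number of additions and multiplications.

We first orient the copies of $\mathcal P$. If $g$ belongs to a copy, then $u_g$ and $v_g$ are supported on the eight coordinates of that copy. Split the edges of $\Gamma$ into $O(1)$ matchings. If $g$ and $h$ lie in different copies of one matching, then $M_{gh}=0$ and $u_gv_h=0$, so $J_{gh}=0$. Thus $J$ is block diagonal on the copies of a matching, and at most $\Delta$ of these blocks are nonzero. Call an edge of $\Gamma$ \emph{good} if $J$ vanishes on its copy. All but $O(\Delta)$ edges are good. On a good copy, Lemma \ref{gadget} applies to $\Phi(g)=v_gu_g$. Good copies that meet at $y$ share the vertex $a_{12}(y)$, so they have the same sign.

Consider the components of the graph of good edges on $\X$. By expansion, the components with at most $k/2$ vertices have $O(\Delta)$ vertices in total. There is at most one other component. Since $M^\T$ also fits $G$, we may assume that the copies in that component are positive. Hence $a_{ij}(y)$ and $b_{ij}(y)$ have the form \eqref{orient} for all but $O(\Delta)$ values of $y$.

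Next, consider a column block with pivot $i$. Collect its rows $u_g$ into $(U_1,\dots,U_4)$ and its columns $v_g$ into $(V_1;\dots;V_4)$. The conflicts with the frame show that $U_4=V_4=0$, that $V_j$ obeys $\Pi_j$ exactly, and that $U_i$ and $V_i$ are diagonal. Let $j\ne i$ and $j\le 3$. For all but $O(\Delta)$ values of $y$, the column of $b_{4j}(y)$ is a nonzero multiple of $e_{(4,y)}+\beta_y e_{(j,y)}$ with $\beta_y\ne0$. The conflicts with these vertices and \eqref{schur} give $U_j\approx0$. The conflicts inside the block then give
\[
\I\approx\textstyle\sum_jU_jV_j\approx U_iV_i .
\]
So $V_i$ has $O(\Delta)$ zeros on its diagonal. We let the block hold $(V_1;V_2;V_3)$. In the same way, using the rows of $a_{4j}(y)$, the diagonal pivot component $U_i$ of a row block has $O(\Delta)$ zeros on its diagonal. We let that block hold $(U_1,U_2,U_3)$. By \eqref{schur}, the product of two incident blocks is $\approx0$.

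For $P_0$ and $j=2,3$, the conflicts with $a_{j1}(y)$ give $V_j\approx D_jV_1$ for an invertible diagonal matrix $D_j$. So all three components of $P_0$ are diagonal with $O(\Delta)$ zeros on the diagonal. Choose invertible diagonal matrices $G_1,G_2,G_3$ that scale their nonzero entries to $1$. Replace $V_j$ by $G_jV_j$ in every column block and $U_j$ by $U_jG_j^{-1}$ in every row block. This preserves patterns and products.

Now rescale the columns of each column block so that its nonzero pivot entries become $1$. Replace each of the $O(\Delta)$ remaining columns by the unit vector at its pivot position. Treat the rows of each row block in the same way. Every block now has exactly its intended form and obeys its patterns. Incident blocks still have product $\approx0$, and $P_0\approx\mathsf P(\I,\I)$.

For $a\neq0$, let $Z_a$ be the first coordinate of $P_a$. It obeys the required pattern. By \eqref{incid}, the slope of $L_0$ is $\approx\I$, so $P_a\approx\mathsf P(Z_a,Z_a)$. Also by \eqref{incid}, tied quantities are related by $\approx$. In Step 5, the point $Q_1$ gives $A'\approx A\approx Z_a$, the point $Q_2$ gives $B\approx Z_e$, and the point $Q_3$ gives $Z_f\approx Z_aZ_b+Z_e$. Each equation is derived from a bounded number of incidences, so the constant does not depend on $c$.
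\end{proof}

\begin{example}
Take the single equation $\I+\I=0$. It has a $\Delta$-solution with $\Delta<k$ only in characteristic two. So its graph has $O(k)$ vertices and minrank at least $(4+1/C)k$ in every other characteristic.
\end{example}

\section{Packing scalar equations into matrix equations}
\label{sec3}
A matrix equation of order $k$ costs only $O(k)$ vertices. In this section, we make it check almost $k^2$ scalar equations.

\begin{definition}
A \emph{grid system} of size $c$ on $\Omega=[m]^D$ has at most $c$ unknown functions on $\Omega$ and at most $c$ \emph{rules}. A rule consists of a nonempty set $S\subseteq\Omega$ and one of the conditions
\begin{gather*}
f(z)=1,\qquad f(z)+g(z)=h(z),\\
f(z)g(z)=h(z),\qquad f(z)=g(z+\zeta),
\end{gather*}
to be met at every $z\in S$. In the last case, $\zeta\in\Z^D$ and $S+\zeta\subseteq\Omega$. A \emph{solution} meets all the rules. An \emph{$\eta$-solution} over $\F$ is a finitely supported probability distribution on $\F$-valued assignments under which, for every rule, the expected number of points of $S$ where it fails is at most $\eta|\Omega|$.
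\end{definition}

In this section $D=2d$, and constants may depend on $d$. We write a point of $\Omega$ as $(y,w)$ with $y,w\in[m]^d$. Put $W=4dm^2$, $H=3W$ and
\begin{gather*}
\X=[3m]^d\times\Z_H,\qquad k=|\X|=(3m)^dH,\\
\X_1=[2m]^d\times\Z_H,\qquad \X_2=[m]^d\times\Z_H .
\end{gather*}
These are subsets of the group $\Z^d\times\Z_H$. For $u\in\Z^d$, let $\lambda(u)=(u,|u|^2)$, where $|u|$ is the Euclidean norm. Let $\mathcal U$ be the set of $u\in\Z^d$ whose coordinates are all less than $2m$ in absolute value. Note that $|u|^2<W$ on $\mathcal U$.

For $j=1,2$, let $\mathcal D_j$ be the pattern of all $(p,p')\in\X\times\X$ such that $p'-p$ is a sum of $j$ elements of $\lambda(\mathcal U)$. For a matrix $E$ supported on $\mathcal D_j$, define its \emph{symbol} by
\[
\sigma_jE(p,w)=E[p,\;p+j\lambda(w)],\qquad p\in\X_j,\ w\in[m]^d .
\]

\begin{lemma}
\label{symbol}
The following hold over every field.
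\begin{enumerate}
\item[(a)] If $A$ and $B$ are supported on $\mathcal D_1$, then $AB$ is supported on $\mathcal D_2$ and
\[
\sigma_2(AB)(p,w)=\sigma_1A(p,w)\cdot\sigma_1B(p+\lambda(w),w).
\]
\item[(b)] If $E$ is supported on $\mathcal D_j$, then for each $w$ there are at most $3\rk E$ points $p$ with $\sigma_jE(p,w)\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $u_1,\dots,u_j\in\mathcal U$ and $\sum_i\lambda(u_i)-j\lambda(w)=(y,t)$, where $t$ is an integer with $|t|<W$. The integer $\sum_i|u_i|^2-j|w|^2$ is less than $2W$ in absolute value and is congruent to $t$ modulo $3W$. So it equals $t$. Since $y=\sum_iu_i-jw$, we obtain
\begin{equation}
\label{convex}
t-2\langle w,y\rangle=\textstyle\sum_i|u_i-w|^2 .
\end{equation}

(a) The claim about the support is clear. A nonzero term of $(AB)[p,p+2\lambda(w)]$ comes from $u_1,u_2\in\mathcal U$ with $\lambda(u_1)+\lambda(u_2)=2\lambda(w)$. By \eqref{convex} with $(y,t)=0$, we have $u_1=u_2=w$.

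(b) Represent $\Z_H$ by $[H]$ and cut it into three intervals of length $W$. This cuts $\X_j$ into three parts. Put $\psi(y,t)=t-2\langle w,y\rangle$. Let $p,p'$ lie in the same part, and suppose $E[p,p'+j\lambda(w)]\ne0$. Then $p'-p=\sum_i\lambda(u_i)-j\lambda(w)$ for some $u_i\in\mathcal U$. By \eqref{convex}, either $\psi(p')>\psi(p)$, or all $u_i$ equal $w$ and $p'=p$. So, when the part is ordered by $\psi$, the submatrix $(E[p,p'+j\lambda(w)])_{p,p'}$ is triangular. Its diagonal entries are the values $\sigma_jE(p,w)$, and at most $\rk E$ of them are nonzero.
\end{proof}

\begin{example}
Let $d=1$ and $m=3$. Without the last coordinate, the entry of $AB$ at offset $2$ would mix the products that come from $0+2$, $1+1$ and $2+0$. With it, $\lambda(1)+\lambda(1)=(2,2)$ while $\lambda(0)+\lambda(2)=(2,4)$. The wanted product is alone at offset $(2,2)$. The entries at offsets $(2,1)$ and $(2,0)$ are forced to be zero, and such zeros give the triangular form in part (b).
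\end{example}

We also need to move symbols. Let $\theta=(s,s',\tau)$, where $s,s'\in\Z^d$ have coordinates less than $m$ in absolute value and $\tau\in\Z_H$. Define two bijections of $\Z^d\times\Z_H$ by
\begin{align*}
\alpha(y,t)&=(y+s,\;t+2\langle s',y\rangle+\tau),\\
\beta(y,t)&=(y+s+s',\;t+2\langle s',y\rangle+|s'|^2+\tau).
\end{align*}
Expanding $|u+s'|^2$ shows that
\begin{equation}
\label{shear}
\beta(p+\lambda(u))=\alpha(p)+\lambda(u+s')\qquad(u\in\Z^d).
\end{equation}
Let $P_\theta$ and $Q_\theta$ be unknowns whose patterns consist of the pairs $(p,\alpha(p))$ and $(\beta(p),p)$, respectively, that lie in $\X\times\X$. Let
\begin{align*}
\mathcal A&=\{(p,p+\lambda(w)):p\in\X_1,\ w\in[m]^d\}\subseteq\mathcal D_1,\\
\Sigma_\theta&=\{(p,w):p,\alpha(p)\in\X_1,\ \ w,w+s'\in[m]^d\}.
\end{align*}
Suppose $A$ is supported on $\mathcal A$. By \eqref{shear}, a nonzero entry of $P_\theta AQ_\theta$ has offset $\lambda(u-s')$ with $u\in[m]^d$. So this matrix is supported on $\mathcal D_1$. Also, on $\Sigma_\theta$,
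\begin{equation}
\label{move}
\sigma_1(P_\theta AQ_\theta)(p,w)=\pi_\theta(p,w)\,\sigma_1A(\alpha(p),w+s').
\end{equation}
Here $\pi_\theta(p,w)$ is an entry of $P_\theta$ times an entry of $Q_\theta$, and it does not depend on $A$.

Let $T$ be an expression that is supported on $\mathcal D_j$ whenever the unknowns obey their patterns. To \emph{require $\sigma_jT=0$ on a set $\Sigma$} means to add the equation $T-R=0$. Here $R$ is a new unknown whose pattern is $\mathcal D_j$ without the positions $(p,p+j\lambda(w))$, $(p,w)\in\Sigma$. If $\sigma_jT$ vanishes on $\Sigma$, then $R=T$ solves this equation. In a $\Delta$-solution, Lemma \ref{symbol}(b) applied to $T-R$ shows that, for each $w$, the requirement fails for at most $3\Delta$ points $p$.

\smallskip
\noindent\textbf{Construction II}

For $S\subseteq\Omega$, put $\hat S=\{((y,t),w):(y,w)\in S,\ t\in\Z_H\}$. Take an unknown $N_0$, and unknowns $A_f,B_f$ for each function $f$, all with pattern $\mathcal A$. The matrix $N_0$ fixes the scale of each stored value.

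\noindent\textit{Step 1:} For every $f$, require $\sigma_2(A_fN_0-N_0B_f)=0$ on $\hat\Omega$.

\noindent\textit{Step 2:} For every rule with set $S$, make the following requirement on $\hat S$.
\begin{itemize}
\item For $f=1$, require $\sigma_1(A_f-N_0)=0$.
\item For $f+g=h$, require $\sigma_1(A_f+A_g-A_h)=0$.
\item For $fg=h$, require $\sigma_2(A_fB_g-A_hN_0)=0$.
\item For $f(z)=g(z+(s,s'))$, require $\sigma_1(A_f-P_\theta A_gQ_\theta)=0$ for every $\theta=(s,s',\tau)$ with $\tau\in\Z_H$.
\end{itemize}

\noindent\textit{Step 3:} Require $\sigma_1(N_0-\I)=0$ on $\X_1\times\{0\}$. Require $\sigma_1(N_0-P_\theta N_0Q_\theta)=0$ on $\Sigma_\theta$ for every $\theta$ used in Step 2, and for $\theta=(0,je_i,0)$ with $j\in[m]$ and $1\le i\le d$.

\begin{theorem}
\label{thm2}
Fix $d$. Construction II converts a grid system of size $c$ on $[m]^{2d}$, in polynomial time, into a matrix system of order $k=O(m^{d+2})$ and size $O(cm^2)$.
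\begin{enumerate}
\item[(a)] If the grid system has an integer solution, so does the matrix system.
\item[(b)] If the matrix system has a $\Delta$-solution over $\F$, then the grid system has a $(C_d\Delta/k)$-solution over $\F$, where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(cH+m)$ unknowns and equations.

(a) Fill the patterns of $N_0$, $P_\theta$ and $Q_\theta$ with ones. For $p=(y,t)\in\X_2$, put
\[
\sigma_1A_f(p,w)=\sigma_1B_f(p+\lambda(w),w)=f(y,w),
\]
and set the other entries of $A_f$ and $B_f$ to zero. Every requirement holds by Lemma \ref{symbol}(a) and \eqref{move}.

(b) Say that a statement about $(p,w)$ holds \emph{mostly} if, for each $w$, it fails for $O(\Delta)$ points $p$. All the requirements hold mostly.

Put $\nu=\sigma_1N_0$. By Step 3, $\nu(\cdot,0)$ has at most $3\Delta$ zeros on $\X_1$. For $\theta=(0,je_i,0)$, the map $\alpha$ permutes $\X_1$. By \eqref{move} and Step 3, $\nu(\cdot,w+je_i)$ has at most $3\Delta$ more zeros than $\nu(\cdot,w)$. Every $w$ is reached from $0$ in $d$ such moves. Hence $\nu$ is mostly nonzero.

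For $p\in\X_2$, define $\tilde f(p,w)=\sigma_1A_f(p,w)/\nu(p,w)$, with value $0$ where $\nu$ vanishes. Write $p^+=p+\lambda(w)$. By Step 1 and Lemma \ref{symbol}(a), mostly
\[
\sigma_1B_f(p^+,w)=\tilde f(p,w)\,\nu(p^+,w).
\]
Divide the first two kinds of requirement in Step 2 by $\nu(p,w)$, and the third kind by $\nu(p,w)\nu(p^+,w)$. They give $\tilde f=1$, $\tilde f+\tilde g=\tilde h$ and $\tilde f\tilde g=\tilde h$, mostly on $\hat S$. For the fourth kind we have $\hat S\subseteq\Sigma_\theta$, and mostly on $\hat S$,
\begin{align*}
\sigma_1A_f(p,w)&=\pi_\theta(p,w)\,\sigma_1A_g(\alpha(p),w+s'),\\
0\neq\nu(p,w)&=\pi_\theta(p,w)\,\nu(\alpha(p),w+s').
\end{align*}
So, for each $\tau$, we mostly have $\tilde f(p,w)=\tilde g(\alpha(p),w+s')$.

Now choose $t_z\in\Z_H$ uniformly and independently for all $z=(y,w)\in\Omega$. Put $f(z)=\tilde f((y,t_z),w)$ for every $f$. A rule of the first three kinds fails for $O(\Delta m^d)$ pairs $(z,t_z)$. So its expected number of failures is $O(\Delta m^d/H)$. The same holds for a shift by $\zeta=0$, on taking $\tau=0$.

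For a shift by $\zeta\neq0$, the pair $(t_z,t_{z+\zeta})$ is uniform on $\Z_H^2$. Given $z$ and $t_z$, each value of $t_{z+\zeta}$ is the last coordinate of $\alpha(y,t_z)$ for exactly one $\tau$. So the rule fails for $O(H\Delta m^d)$ triples $(z,t_z,t_{z+\zeta})$, and the expectation is again $O(\Delta m^d/H)$. Finally, $m^d/H=3^d|\Omega|/k$.
\end{proof}

\section{Reduction from 3-SAT to minrank}
\label{sec4}

\subsection{Converting a formula into a grid system}
We use two published results. In both, each constraint of bounded size has been written as a bounded number of clauses, and the constants are absolute.

\begin{fact}[{\cite[Sec.~8]{Din}, building on \cite{BS}; bounded occurrence by \cite{PY}}]
\label{pcp}
There are constants $\eta_0>0$ and $b$, and a polynomial time algorithm that maps a 3-CNF formula $\varphi$ with $N\ge2$ clauses to a 3-CNF formula $\varphi'$ with $N'=O(N\log^bN)$ clauses. Every variable occurs at most $b$ times in $\varphi'$. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates at least $\eta_0N'$ clauses of $\varphi'$.
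\end{fact}

\begin{fact}[{assignment testers, \cite[Sec.~9]{Din}; see also \cite{BGHSV}}]
\label{tester}
There are a constant $\eta_1>0$ and a polynomial time algorithm that maps a Boolean circuit to a 3-CNF formula $\Psi$ in the inputs of the circuit and some auxiliary variables. Every accepted input extends to a satisfying assignment of $\Psi$. If an input has relative Hamming distance at least $\mu$ from every accepted input, then each of its extensions violates at least an $\eta_1\mu$ fraction of the clauses of $\Psi$.
\end{fact}

Let $\Omega=[m]^D$. We call the points of $\Omega$ \emph{cells} and the elements of $\Omega\times[m]$ \emph{slots}. A permutation of the slots is \emph{local} if it keeps every slot in its cell. For $1\le i\le D$, let $\chi_i(z,j)=(z+je_i\bmod m,\;j)$. The next lemma is a form of the classical routing theorem for Clos networks \cite{Ben}.

\begin{lemma}
\label{route}
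Every permutation of the slots is a product of $O(D)$ permutations, each of which is local or is some $\chi_i$. The factors can be found in polynomial time.
\end{lemma}
\begin{proof}
A permutation of a set $[m]\times B$ defines an $m$-regular bipartite multigraph on two copies of $B$, which joins the $B$-coordinate of each element to that of its image. Color its edges properly with the colors $[m]$. Move each element by first changing its $[m]$-coordinate to its color, then correcting its $B$-coordinate, and then correcting its $[m]$-coordinate. Each stage is a permutation. By induction, a permutation of $[m]^{D+1}$ is a product of $2D+1$ permutations, each of which changes one coordinate only.

A permutation that changes only coordinate $i\le D$ is the conjugate of a local one by the exchange of coordinates $i$ and $D+1$. This exchange is obtained by applying $(z,j)\mapsto(z,j-z_i)$, then $\chi_i$, and then $(z,j)\mapsto(z,z_i-j)$, all modulo $m$.
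\end{proof}

\smallskip
\noindent\textbf{Construction III}

\noindent\textit{Step 1:} Compute $\varphi'$ by Fact \ref{pcp}. Let $m$ be the least multiple of $3$ with $m^{D+1}\ge3N'$. Give every occurrence of a variable its own slot, with the slots of each clause in a single cell. Let $\omega$ permute the slots of each variable cyclically and fix the unused slots. Write $\omega=\omega_L\circ\dots\circ\omega_1$ as in Lemma \ref{route}.

\noindent\textit{Step 2:} Attach bits $x_0(\xi),\dots,x_L(\xi)$ to every slot $\xi$, and consider the following \emph{tests}:
\begin{itemize}
\item $x_l(\omega_l\xi)=x_{l-1}(\xi)$, for every $\xi$ and $1\le l\le L$;
\item $x_L(\xi)=x_0(\xi)$, for every $\xi$;
\item each clause of $\varphi'$, evaluated on the bits $x_0$ of its own slots.
\end{itemize}
The tests that come from a factor $\omega_l=\chi_i$ are \emph{external}. Every other test involves one cell and is \emph{internal}. A cell $z$ holds a word $x(z)$ of $n=(L+1)m$ bits. Each bit is in at most three tests.

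\noindent\textit{Step 3:} Write the list of internal tests of $z$ as a string of fixed length $O(n\log n)$. Encode it as a word $\kappa(z)$ of an explicit binary linear code with relative distance at least $1/4$ and length $\ell=n^{O(1)}$. A Reed--Solomon code concatenated with a Hadamard code will do, and by repetition we may assume that $n$ divides $\ell$. Consider the circuit on $2\ell$ bits that accepts if the first half encodes a list of tests and the second half consists of $\ell/n$ copies of a word that passes them. This circuit has size $n^{O(1)}$ and does not depend on $z$. Apply Fact \ref{tester} to it to obtain $\Psi$.

\noindent\textit{Step 4:} Take an unknown function on $\Omega$ for each of the $n$ bits of $x(z)$, each of the $\ell$ bits of $\kappa(z)$, and each auxiliary variable of $\Psi$. Identify the second half of the input of $\Psi$ with $\ell/n$ copies of $x(z)$. Add the following rules.
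\begin{itemize}
\item Fix each function $f$ of $\kappa$ to its correct values, by the rule $f=1$ on one set and $f+f=f$ on its complement.
\item For each clause of $\Psi$, take the factor $1-f$ for a positive literal and $f$ for a negative literal. Make the product vanish on $\Omega$, using $O(1)$ more functions and rules.
\item For each $l$ with $\omega_l=\chi_i$ and each $j\in[m]$, express the external tests at the slots $(z,j)$ by two shift rules, with $\zeta=je_i$ and $\zeta=(j-m)e_i$.
\end{itemize}
Rules with an empty set are omitted.

\begin{theorem}
\label{thm3}
There is an absolute constant $c_0$ such that, for every fixed $D$, there is an $\eta>0$ with the following property. Construction III runs in polynomial time and gives a grid system on $[m]^D$ of size $O(m^{c_0})$, with $m=O(N^{1/D})$. If $\varphi$ is satisfiable, the system has an integer solution. Otherwise, it has no $\eta$-solution over any field.
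\end{theorem}
\begin{proof}
Implied constants may depend on $D$. We have $m^{D+1}=O(N')=O(N\log^bN)$, so $m=O(N^{1/D})$. The size is bounded by a fixed polynomial in $n=O(m)$, whose degree does not depend on $D$.

If $\varphi$ is satisfiable, write a satisfying assignment of $\varphi'$ in the bits $x_0$, with zeros in the unused slots, and move it along $\omega_1,\dots,\omega_L$. All the tests pass. Fact \ref{tester} gives the auxiliary bits in every cell, and we obtain an integer solution.

Suppose that $\varphi$ is unsatisfiable. We claim that every choice of bits fails at least $\eta_0N'/b$ tests. Give each variable the value of $x_0$ at its first slot. Each of the at least $\eta_0N'$ violated clauses either fails its own test or contains a variable whose slots disagree. Such a variable occurs in at most $b$ clauses and has a slot $\xi$ with $x_0(\omega\xi)\ne x_0(\xi)$. Then some equality test fails on the route from $x_0(\xi)$ through $x_L(\omega\xi)$ to $x_0(\omega\xi)$. Routes of different slots use different tests. This proves the claim.

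Now draw an assignment from an $\eta$-solution. Round the value $1$ to the bit $1$, and every other value to the bit $0$. Wherever the rules of a clause of $\Psi$ hold, one of its factors is zero, so the rounded bits satisfy that clause. Let $\rho_z$ be the fraction of clauses of $\Psi$ violated in cell $z$. Let $\rho'_z$ be the fraction of bits of $\kappa(z)$ that are wrong, and put $\mu_z=\rho_z/\eta_1+\rho'_z$. The expectation of $\sum_z\mu_z$ is $O(\eta m^D)$.

By Fact \ref{tester}, the input formed by the correct word $\kappa(z)$ and the copies of $x(z)$ is within relative distance $\mu_z$ of an accepted input. If $\mu_z<1/8$, the first halves of these two inputs differ in fewer than $\ell/4$ places, so they are equal. Then $x(z)$ differs in at most $2\mu_zn$ places from a word that passes all the internal tests of $z$. So at most $6\mu_zn$ of these tests fail. If $\mu_z\ge1/8$, at most $3n\le24\mu_zn$ of them fail.

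The expected number of failed external tests is at most $2Lm\cdot\eta m^D$. Thus the expected number of failed tests is $O(\eta m^{D+1})=O(\eta N')$. For small enough $\eta$, depending only on $D$, this contradicts the claim.
\end{proof}

\subsection{Combining the three constructions}
The case $\gamma=1/2$ of the next theorem is the result stated in the abstract. Smaller values of $\gamma$ give shorter codes.

\begin{theorem}
\label{main}
Let $0<\gamma\le1/2$ and $\varepsilon>0$. There are a constant $\delta>0$ and a deterministic polynomial time algorithm that maps a 3-CNF formula $\varphi$ with $N$ clauses to an undirected graph $G$ with $K=O(N^{1-\gamma+\varepsilon})$ vertices and an integer $r=O(N^{\gamma+\varepsilon})$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then $\mr_\F(G)=r$ for every field $\F$. One integer representation attains this value for all fields.
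\item[(b)] If $\varphi$ is unsatisfiable, then $\mr_\F(G)>(1+\delta)r$ for every field $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $D\ge\max\{1/\gamma,(c_0+5)/\varepsilon\}$ and put $d=\lfloor\gamma D\rfloor$. Then $1\le d\le D/2$. Apply Construction III. By fixing the last $D-2d$ coordinates in all possible ways, cut every function and every rule into $m^{D-2d}$ functions or rules on $[m]^{2d}$, omitting empty rules. A shift rule becomes a family of shift rules between two slices. The new grid system has size $O(m^{c_0+D-2d})$ and the same solutions. Summing over the slices shows that each of its $\eta$-solutions is an $\eta$-solution of the old system.

Apply Construction II and then Construction I, and put $r=4k$. We get $r=O(m^{d+2})$ and $K=O(m^{c_0+D-d+4})$. Since $m=O(N^{1/D})$ and $\gamma D-1<d\le\gamma D$, the stated bounds follow.

The independent set in Theorem \ref{thm1} shows that the minrank is always at least $r$. If $\varphi$ is satisfiable, Theorems \ref{thm3}, \ref{thm2}(a) and \ref{thm1}(a) give an integer representation of length $r$. Put $\delta=\eta/(4CC_d)$. If $\mr_\F(G)\le(1+\delta)r$, then Theorem \ref{thm1}(b) gives a $4C\delta k$-solution of the matrix system. Theorem \ref{thm2}(b) gives an $\eta$-solution of the grid system. By Theorem \ref{thm3}, $\varphi$ is satisfiable.
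\end{proof}

\subsection{Consequences for minrank computation}
Fix any field $\F$. In the \emph{$\delta$-gap problem}, we are given an undirected graph $G$ on $K$ vertices and an integer $r$. We must answer yes if $\mr_\F(G)\le r$, and no if $\mr_\F(G)>(1+\delta)r$. An algorithm that approximates the minrank within a factor $1+\delta$ solves this problem.

\begin{corollary}
\label{cor1}
For all $0<\rho\le1$ and $0<\varepsilon<1$, there is a $\delta>0$ with the following property. If the $\delta$-gap problem restricted to $r\le K^\rho$ can be solved in time $2^{O(K^{1+\rho-\varepsilon})}$, then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon/4})}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $\gamma=\rho/(1+\rho)$ and with $\rho\varepsilon/8$ in place of $\varepsilon$. Adding a vertex adjacent to all others does not change the minrank. Add such vertices until $r\le K^\rho$. Then $K=O(N^{1/(1+\rho)+\varepsilon/8})$, and
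\[
\Big(\frac1{1+\rho}+\frac\varepsilon8\Big)(1+\rho-\varepsilon)\le1-\frac\varepsilon2+\frac\varepsilon4 .\qedhere
\]
\end{proof}

\begin{note}
Over a fixed finite field, trying all encoding matrices solves these instances exactly in time $2^{O(K^{1+\rho})}$. So Corollary \ref{cor1} determines the exponent under Hypothesis H. The treewidth $w$ of a graph or of its complement is less than $K$. Hence the case $\rho=1$ also excludes time $2^{O(w^{2-\varepsilon})}K^{O(1)}$ under Hypothesis H, while \cite{PW} achieves $2^{O(w^2)}K^{O(1)}$.
\end{note}

\begin{corollary}
\label{cor2}
Let $0<\varepsilon<1$. Suppose one can decide in time $2^{O(K^{2-\varepsilon})}$ whether a given edge of a directed side-information graph is minrank-critical over $\F$. Then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon/4})}$.
\end{corollary}
\begin{proof}
Deleting a directed edge forces one more entry of a fitting matrix to be zero. This increases the minrank by at most one. Delete all the directed edges one at a time, and count the deletions that are critical when they are made. The final graph has minrank $K$, so the original minrank is $K$ minus this count. Apply Corollary \ref{cor1} with $\rho=1$.
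\end{proof}

The last consequence does not depend on Hypothesis H.

\begin{corollary}
\label{cor3}
For every $0<\varepsilon<1$, there is a $\delta>0$ with the following property. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial time algorithm maps the $\delta$-gap problem to instances of any decision problem that have $O(K^{2-\varepsilon})$ bits and the same answer.
\end{corollary}
\begin{proof}
Dell and van Melkebeek \cite{DvM} proved the following. If, for some $c>0$, 3-SAT on $n$ variables can be mapped in polynomial time to equivalent instances of some decision problem with $O(n^{3-c})$ bits, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. A 3-CNF formula on $n$ variables has $N=O(n^3)$ distinct clauses. Apply Theorem \ref{main} with $\gamma=1/2$ and with $\varepsilon/8$ in place of $\varepsilon$, followed by the assumed algorithm. The result has $O(n^{3-3\varepsilon/4})$ bits.
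\end{proof}

\begin{note}
A graph with at most $K$ vertices and $O(K^{2-\varepsilon})$ edges is described by $O(K^{2-\varepsilon/2})$ bits. So, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial time rules for deleting edges and merging vertices can always reach such a graph while preserving the minrank.
\end{note}

\section{Conclusion and discussions}
\label{sec5}
In this paper, we encoded $N$ clauses in an undirected side-information graph with $O(N^{1/2+\varepsilon})$ vertices, with a constant relative gap in the minrank over every field. Under Hypothesis H, the worst-case time needed to compute the minrank over a fixed finite field therefore has exponent $K^2$, up to an arbitrarily small power of $K$. The same is true for approximation within a factor sufficiently close to one.

The constant $\delta$ in our construction tends to zero with $\varepsilon$. We do not know whether a fixed factor, such as two, can be achieved in time $2^{O(K^{2-\varepsilon})}$ for some $\varepsilon>0$. Our proof also does not exclude an exact algorithm with time $2^{o(K^2)}$, and it gives no lower bound for vector linear or nonlinear codes.

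\section*{Appendix\\Proof of Lemma \ref{gadget}}
We argue as if $\Phi$ were defined on all $8\times8$ integer projectors. The argument uses a finite list of them, which depends neither on $\Phi$ nor on the field. We take this list as $\mathcal P$. Write $p\sim q$ if the projectors $p$ and $q$ have proportional columns or proportional rows.

\smallskip
\noindent\textit{Claim:} If $p_i=v_iu_i$, $1\le i\le8$, are mutually orthogonal integer projectors, then
\[
\Phi(p_1)\sim\Phi(v_1(u_1+u_2)),\qquad \Phi(p_1)\sim\Phi((v_1+v_2)u_1).
\]

We prove this for every $\Phi$ that preserves orthogonality. The second relation is the first one applied to $p\mapsto\Phi(p^\T)$. The matrix with columns $v_i$ is invertible over $\Z$, so after conjugation we may take $v_i=e_i$ and $u_i=e_i^\T$. All the projectors used below are orthogonal to $p_4,\dots,p_8$. Hence their images are projectors on a common three-dimensional space, and any three mutually orthogonal images add up to the identity of that space.

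Let $(w,w')$ be a basis of the lattice spanned by $e_2^\T$ and $e_3^\T$. Let $(f,f')$ be the dual basis of the lattice spanned by $e_2$ and $e_3$. For $s,t\in\{0,1\}$, the three projectors
\begin{gather*}
p(sw+tw')=e_1(e_1^\T+sw+tw'),\\
q_s=(f-se_1)w,\qquad q'_t=(f'-te_1)w'
\end{gather*}
are mutually orthogonal. Put $R(u)=\Phi(p(u))-\Phi(p(0))$. Comparing the four sums equal to the identity gives
\begin{equation}
\label{additive}
\begin{gathered}
R(w')=\Phi(q'_0)-\Phi(q'_1),\\
R(w+w')=R(w)+R(w').
\end{gathered}
\end{equation}

Take $w=e_2^\T$ and suppose that $\Phi(p(0))\not\sim\Phi(p(w))$. The orthogonal pairs $\{\Phi(p(0)),\Phi(q_0)\}$ and $\{\Phi(p(w)),\Phi(q_1)\}$ act on the same plane, namely the kernel of $\Phi(q'_0)$. In a plane, the row of one member of an orthogonal pair and the column of the other determine each other up to a scalar. Hence $\Phi(q_0)\not\sim\Phi(q_1)$. So these two projectors have independent columns and independent rows. In dimension three, at most one projector is orthogonal to both. Therefore $\Phi(q'_0)=\Phi(q'_1)$, that is, $R(w')=0$. This holds both for $w'=e_3^\T$ and for $w'=e_2^\T+e_3^\T$. By \eqref{additive}, $R(w)=0$, which contradicts our supposition. The claim follows.

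\smallskip
Now fix $i\ne j$. Apply the claim with $(v_1,u_1)=(e_i,e_i^\T)$ and $(v_2,u_2)=(-e_j,-e_j^\T)$, and again with $i$ and $j$ exchanged. Apply it also with $(v_1,u_1)=(e_i,(e_i-e_j)^\T)$ and $(v_2,u_2)=(-e_i-e_j,-e_j^\T)$. In each case the other six projectors are the remaining $E_{ll}$. We get
\[
E_{ii}\sim\Phi(a_{ij})\sim\Phi(a_{ji})\sim E_{jj}.
\]
All four projectors are supported on the coordinates $i$ and $j$, since they are orthogonal to the other $E_{ll}$.

Suppose that $\Phi(a_{ij})$ and $\Phi(a_{ji})$ have a common row $u$, up to a scalar. If $u$ were a multiple of $e_i^\T$, the last relation would force $\Phi(a_{ji})$ to have column $e_j$. This is impossible because $ue_j=0$. Similarly, $u$ is not a multiple of $e_j^\T$. So both coordinates of $u$ are nonzero, and the two outer relations are relations between columns. Hence
\[
\Phi(a_{ij})=E_{ii}+\alpha_{ij}E_{ij},\qquad\Phi(a_{ji})=E_{jj}+\alpha_{ji}E_{ji},
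\]
with $\alpha_{ij},\alpha_{ji}\ne0$. In this case, call the pair $\{i,j\}$ positive. Otherwise the two projectors have a common column, the transposed formulas hold, and we call the pair negative.

If $\{i,j\}$ were positive and $\{l,j\}$ negative, then for some nonzero $\alpha,\alpha'$,
\[
\Phi(a_{ij})\Phi(a_{lj})=(E_{ii}+\alpha E_{ij})(E_{ll}+\alpha'E_{jl})=\alpha\alpha'E_{il}\ne0 .
\]
But $a_{ij}$ and $a_{lj}$ are orthogonal. So all pairs have the same sign, and after transposing we may assume that they are positive. Finally, $b_{ij}$, $a_{ji}$ and the six projectors $E_{ll}$ with $l\neq i,j$ are mutually orthogonal. Therefore
\[
\Phi(b_{ij})=E_{ii}+E_{jj}-\Phi(a_{ji})=E_{ii}-\alpha_{ji}E_{ji}.
\]
This proves \eqref{orient}. \hfill$\square$

\end{document}
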